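# The Ghadimi–Lan Accelerated Gradient Method Converges Linearly on Every LASSO Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated gradient (AG) method of Ghadimi and Lan, which Yang, Asgharian and Bhatnagar tuned for sparse learning, takes two proximal steps per iteration where FISTA takes one. Its known guarantees are sublinear. We ask what the additional step buys, and show that it yields linear convergence without restart. For convex problems with, for example, a generalized linear or analytic loss, quadratic growth suffices. Hence the unmodified method converges linearly on every $\ell_1$-penalized linear or logistic regression, with no assumption of strong convexity, uniqueness or strict complementarity. For least squares we give an explicit global bound and the sharp asymptotic factor. The auxiliary sequence converges geometrically, although the reported iterate can approach the same limit at the exact order $k^{-2}$. For least squares with SCAD or MCP, any design and almost every response, every run that converges to a local minimizer converges linearly. The same holds at saddle points when the auxiliary sequence also converges, under a general position condition for SCAD.

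## 1 Introduction

Sparse estimators in regression and classification are usually computed from a composite problem

$$\min_{x\in\mathbb R^q}\ F(x):=\Psi(x)+\chi(x),\qquad \Psi:=f+h. \tag{1}$$

Here $f$ is a smooth convex loss, $\chi$ is a convex penalty such as the LASSO, and $h$ is the smooth concave correction that turns the LASSO into SCAD [1] or MCP [2]. With more covariates than observations, $f$ is not strongly convex. Collinear covariates can also produce a continuum of solutions.

Yang, Asgharian and Bhatnagar [3] solve (1) by the AG method of Ghadimi and Lan [4]. They choose its hyperparameters by minimizing a complexity bound for $h=0$, and obtain the order $O(1/N)$ for the smallest squared gradient mapping in $N$ iterations. For $h=0$, the analysis in [4] gives $O(1/N^3)$ for that quantity and $O(1/N^2)$ for the objective gap. FISTA [5] attains the latter rate with half as many proximal steps, so these bounds show no benefit from the additional step on convex problems.

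Linear rates are well understood for other methods. Proximal gradient descent converges linearly under an error bound or quadratic growth [6, 7, 8]. So do accelerated methods that are restarted [8, 9] or whose momentum stays below a threshold less than one [10].

Less is known when the momentum tends to one. Li, Shi and Yuan [11] and Bao, Chen and Li [12] proved global linear convergence of Nesterov's method and FISTA under strong convexity. Local linear rates on the LASSO rely on uniqueness or on a nondegeneracy condition such as strict complementarity [13, 14, 15]. Under quadratic growth alone, the published rates that we know of are polynomial [16]. For general convex problems, convergence of Nesterov's and FISTA's iterates was established only recently, without a rate [17, 18].

This paper shows that the method of [3, 4] needs none of these restrictions or modifications on the LASSO. Theorem 1 derives linear convergence from quadratic growth, for any convex penalty and a large class of losses. Theorem 2 gives explicit and sharp rates for least squares. Theorem 3 treats SCAD and MCP, including stationary points that are not isolated. As in [11, 12], we retain terms that the usual energy estimate discards. The new ingredient for convex problems is a bound on the distance from the auxiliary sequence to the solution set, which the additional proximal step makes possible.

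Sections 2 and 3 describe the problems and the algorithm. Section 4 states the results, and Section 5 gives examples showing their sharpness. Section 6 discusses consequences and limitations. The proofs are in Appendix A.

## 2 Motivation and Setup

Throughout, $\nabla\Psi$ is $L$-Lipschitz on $\mathbb R^q$, the function $\chi$ is proper, closed and convex, and the starting point $x_0$ lies in its domain. A point $x$ is stationary if $-\nabla\Psi(x)\in\partial\chi(x)$.

**Convex problems.** When $h=0$, we assume that $S:=\arg\min F$ is nonempty, and write $F^*=\min F$, $d(x)=\operatorname{dist}(x,S)$ and $R=d(x_0)$. Let $\mathcal B$ be the closed ball of radius $R$ about the projection of $x_0$ onto $S$. We use two conditions.

- **(QG)** There is $\mu>0$ such that $F(x)-F^*\ge\frac\mu2d(x)^2$ for all $x\in\mathcal B$.
- **(A)** The gradient $\nabla f$ is constant on the affine hull of $S$.

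The gradient is always constant on $S$ itself. Thus (A) holds if $f$ is real analytic or the minimizer is unique. It also holds if $f(x)=\phi(Ax)+\langle c,x\rangle$ with $\phi$ differentiable and strictly convex, since $Ax$ is then constant on $S$.

**SCAD and MCP.** For a design $X\in\mathbb R^{n\times q}$ and a response $Y\in\mathbb R^n$, let

$$F(x)=\frac1{2n}\|Xx-Y\|^2+\sum_{j=1}^qp(x_j),\qquad p'(u)=\min\{\lambda,\ \rho(\tau-u)_+\}\quad(u>0), \tag{2}$$

where $p$ is even and continuous with $p(0)=0$. MCP has $(\rho,\tau)=(1/\gamma,\gamma\lambda)$, and SCAD has $(\rho,\tau)=(1/(a-1),a\lambda)$. Following [3], we take $\chi=\lambda\|\cdot\|_1$ and put the rest of the penalty in $h$.

The penalty has curvature $-\rho$ on the *curved zone* $\tau_0<|u|<\tau$, where $\tau_0=0$ for MCP and $\tau_0=\lambda$ for SCAD. The nonzero endpoints of this zone are the *knots*.

Nonisolated solutions of (2) occur even for generic data. If $q>n$, every solution of $Xx=Y$ with all $|x_j|>\tau$ is a local minimizer. Such points form continua, whose boundary points are stationary and have coordinates at knots.

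We say that $X$ is in *general position* if, whenever $X^Tr\ne0$, the columns with $\langle X_j,r\rangle\in\{0,\pm1\}$ are linearly independent. This holds almost surely if $X$ has a density. Indeed, any $\min(n,q)$ columns are then independent, and $\det[X_I^T,\sigma]\neq0$ for all $|I|=n+1$ and all nonzero $\sigma\in\{0,\pm1\}^{n+1}$.

## 3 The Accelerated Gradient Algorithm

### 3.1 The Method and Its Hyperparameters

Let $t_0=0$ and $t_k=\big(1+\sqrt{1+4t_{k-1}^2}\big)/2$. For $k\ge1$,

$$t_k^2-t_k=t_{k-1}^2,\qquad t_k-1\le t_{k-1},\qquad (k+1)/2\le t_k\le k.$$

The hyperparameters of [3] are $\alpha_k=1/t_k$ and $\delta_k=\omega t_k$, with $\omega=2/(3L)$. We allow any $0<\omega<1/L$.

> **Algorithm 1.** Set $z_0=x_0$. For $k=1,2,\dots$, compute
> $$\begin{aligned}y_k&=(1-\alpha_k)x_{k-1}+\alpha_kz_{k-1},\\ z_k&=\operatorname{prox}_{\delta_k\chi}\big(z_{k-1}-\delta_k\nabla\Psi(y_k)\big)&&\text{(long step)},\\ x_k&=\operatorname{prox}_{\omega\chi}\big(y_k-\omega\nabla\Psi(y_k)\big)&&\text{(short step)}.\end{aligned}$$

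Our $x_k,y_k,z_k$ are $x_k^{ag},x_k^{md},x_k$ in [3, 4]. The weights in $y_k$ are those of [4] and of the derivation in [3, Section 3.2]; the algorithm displayed in [3] interchanges them.

The gradient mapping is $G_k=(y_k-x_k)/\omega$. We say that a run *converges linearly* if, for some stationary point $x_\infty$ and some $\varrho<1$,

$$|F(x_k)-F(x_\infty)|+\|G_k\|+\|z_k-x_\infty\|=O(\varrho^k).$$

### 3.2 The Role of the Long Step

Multiplying $F$ by $\omega$ reduces the analysis to $\omega=1$. We use this scaling in this subsection, in the examples and in the proofs.

Write $g_k=\nabla\Psi(y_k)$. There are $r_k\in\partial\chi(z_k)$ and $s_k\in\partial\chi(x_k)$ with

$$z_k=z_{k-1}-t_k(g_k+r_k),\qquad x_k=y_k-(g_k+s_k). \tag{3}$$

Replacing $r_k$ by $s_k$ would give FISTA. Eliminating $g_k$ yields the equivalent identities

$$t_k^2x_k=t_{k-1}^2x_{k-1}+t_kz_k+t_k^2(r_k-s_k), \tag{4}$$

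$$\alpha_k(z_k-x_k)=(1-\alpha_k)(x_k-x_{k-1})+s_k-r_k. \tag{5}$$

Take the inner product of (5) with $z_k-x_k$ and use monotonicity of $\partial\chi$. This gives

$$\|y_{k+1}-x_k\|\le\alpha_k\|z_k-x_k\|\le\|x_k-x_{k-1}\|. \tag{6}$$

The obstacle to a linear rate is that the iterates can slide along $S$. The gradient mapping is then small, and the usual energy, which contains $d(z_k)^2$, barely decreases. We must show that $z_k$ is close to $S$ in this situation.

Since $z_k$ is an affine combination of $x_k$ and $y_{k+1}$, it is close to the affine hull of $S$. By (A), the loss is affine there, so only the penalty can separate $z_k$ from $S$. The long step controls the penalty at $z_k$, because its proximal parameter grows like $k$.

## 4 Theoretical Analysis of the Algorithm

A growth constant can always be decreased, so we assume $\omega\mu<1$.

**Theorem 1.** *Let $h=0$, and assume (QG) and (A). There are $C>0$ and $\varrho<1$, depending only on $\omega L$ and $\omega\mu$, and a point $x_\infty\in S$, such that for all $k\ge1$,*

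$$\omega t_k^2\big(F(x_k)-F^*\big)+\omega^2t_k^2\|G_k\|^2+d(x_k)^2+\|z_k-x_\infty\|^2\le C\varrho^kR^2.$$

*Conversely, suppose that $d(x_k)^2\le C\varrho^kd(x_0)^2$ holds with fixed $C$ and $\varrho<1$ for all starting points in a set $U$. Then $F$ has quadratic growth on $U$.*

*Proof.* See Appendix A.1.

For the usual convex sparse learning problems, both conditions hold automatically.

**Corollary 1.** *Let $h=0$ and $f(x)=\phi(Ax)+\langle c,x\rangle$, where $\phi$ is $C^2$ with positive definite Hessian and $A$ is any matrix. If $\chi$ is polyhedral and a minimizer exists, then Algorithm 1 converges linearly from every starting point.*

*Proof.* See Appendix A.2.

This covers linear and logistic regression with the LASSO, fused LASSO or sorted $\ell_1$ penalty, with or without unpenalized coordinates. It also covers every solvable convex quadratic program.

Theorem 1 bounds the distance from $x_k$ to $S$. The distance from $x_k$ to its own limit behaves differently.

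**Corollary 2.** *Under the assumptions of Theorem 1, there are $v\in\mathbb R^q$ and $\varrho<1$ such that*

$$x_k=x_\infty+\alpha_k^2v+O(\varrho^k),\qquad y_k=x_\infty+\alpha_k^2v+O(\varrho^k).$$

*The vector $v$ can be nonzero for the LASSO.*

*Proof.* See Appendix A.2 and Section 5.2.

For quadratic losses, a modified energy gives the correct dependence on $\mu$.

**Theorem 2.** *Let $h=0$ and let $f$ be a convex quadratic. The step $\omega=1/L$ is also allowed.*

*(a) Under (QG), for any convex $\chi$ and all $k\ge1$,*

$$F(x_k)-F^*\le\frac{5R^2}{2\omega(k+1)^2}\,e^{-\omega\mu k/10}.$$

*(b) If $\chi$ is polyhedral, the run converges linearly, and $x_k\to x_\infty\in S$. If $\mu<1/\omega$ is any quadratic growth constant valid near $x_\infty$, then*

$$F(x_k)-F^*=O\big(k^{-2}(1-\omega\mu)^k\big),\qquad\|z_k-x_\infty\|^2=O\big((1-\omega\mu)^k\big).$$

*For no value of $\omega\mu\in(0,1)$ can the factor $1-\omega\mu$ be reduced.*

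*Proof.* See Appendix A.3 and Section 5.1.

The last theorem concerns the nonconvex problems of [3]. It requires neither a bounded domain nor an isolated limit.

**Theorem 3.** *Fix any design $X$ and any SCAD or MCP penalty. For every response $Y$ outside a finite union of hyperplanes, Algorithm 1 applied to (2) has the following properties.*

*(a) If $x_k$ converges to a local minimizer, then the run converges linearly. This happens whenever $x_0$ is sufficiently close to a local minimizer.*

*(b) Suppose that the penalty is MCP or that $X$ is in general position. If $x_k$ and $z_k$ both converge, then the run converges linearly, whatever the type of its limit.*

*Proof.* See Appendix A.4.

## 5 Worked Examples

These examples are analyzed exactly; we report no simulations. We use the fact, proved in Appendix A.1, that all iterates of a convex run stay in $\mathcal B$.

### 5.1 The Factor $1-\omega\mu$ Is Attained

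Let $0<\mu<1$, $\omega=1$, $x_0=3/2$ and

$$F(x)=\tfrac\mu2(x-1-1/\mu)^2+|x|.$$

Then $S=\{1\}$, all iterates are positive, and $F(x)-F^*=\frac\mu2(x-1)^2$ for $x>0$. By (5), the error $e_k=x_k-1$ satisfies

$$e_{k+1}=(1-\mu)\big((1+\beta_k)e_k-\beta_ke_{k-1}\big),\qquad\beta_k:=\frac{t_k-1}{t_{k+1}}\to1.$$

The pair $(e_{k+1},e_k)$ never vanishes, since $e_1\ne0$ and $\beta_k>0$ for $k\ge2$. The limiting companion matrix has nonreal eigenvalues of modulus $\sqrt{1-\mu}$. In a suitable norm, each step therefore multiplies the length of the pair by $\sqrt{1-\mu}+o(1)$. Hence

$$\limsup_{k\to\infty}\big(F(x_k)-F^*\big)^{1/k}=1-\mu.$$

### 5.2 The Reported Iterate Can Lag Behind

Consider a LASSO problem with two identical covariates,

$$F(u_1,u_2)=\tfrac16(u_1+u_2-4)^2+|u_1|+|u_2|,\qquad x_0=(3/2,0).$$

Here $L=2/3$, so $\omega=1$ is the step recommended in [3]. The solution set is $\{u\ge0:u_1+u_2=1\}$, and $\mathcal B$ has center $(1,0)$ and radius $1/2$.

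All first coordinates are positive, so $r_{k,1}=s_{k,1}=1$. The two entries of $g_k$ are equal and negative, so all second coordinates are nonnegative. Consequently,

$$r_{k,2}=\min\{1,\alpha_kz_{k-1,2}-g_{k,2}\}\le\min\{1,y_{k,2}-g_{k,2}\}=s_{k,2}.$$

Put $e=(1,-1)$ and $N_k=t_k^2\langle e,x_k-z_k\rangle$. Equations (3) and (4) give

$$N_k-N_{k-1}=t_k^3(1-r_{k,2})-t_k^2(1-s_{k,2})\ge t_k^2(t_k-1)(1-r_{k,2})\ge0.$$

Since $x_1=z_1=(4/3,0)$, we have $N_1=0$ and $r_{2,2}=8/9$. Thus $\langle e,v\rangle=\lim N_k\ge N_2>0$. The points $x_k$ and $y_k$ approach their limit at the exact order $k^{-2}$, while $z_k$ approaches it geometrically.

### 5.3 The Short Step Is Needed

Replacing the short step by $x_k=(1-\alpha_k)x_{k-1}+\alpha_kz_k$ gives the scheme of Auslender and Teboulle [19, 20]. Take $f=0$, $\chi=|\cdot|$, $\omega=1$ and $x_0=2$. Then $z_1=1$ and $z_k=0$ for $k\ge2$. Hence $F(x_k)=\alpha_k^2$, although (QG) and (A) hold.

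## 6 Discussion

The two proximal steps together give Algorithm 1 a linear rate on every LASSO problem, while its accelerated $O(1/k^2)$ bound remains valid. The method uses no estimate of $\mu$, no function values and no restart test.

The results bear on two practical choices in [3]. First, the asymptotic factor for least squares improves as $\omega$ increases to $1/L$. When $\mu/L$ is small, the step $2/(3L)$ needs about 50% more iterations per digit in the worst case. Second, a stopping rule based on successive differences of $x_k$ or $y_k$ can be wasteful. In Section 5.2 these differences have order $k^{-3}$, whereas $G_k$ and $z_k-z_{k-1}$ decay geometrically.

The linear rate depends on $\mu/L$ rather than its square root, and Section 5.1 shows that this is unavoidable. Restarting therefore remains useful at high accuracy. Theorem 3 does not assert convergence from every starting point, and it does not cover logistic regression with SCAD or MCP. We also make no claim when (A) fails, as it may for the Huber loss.

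## A Proofs

We take $\omega=1$, so $L\le1$ and $\mu<1$.

In A.1–A.3 we make one more normalization. Fix $x^*\in S$ and move the linear function $\langle\nabla f(x^*),\cdot\rangle$ from $f$ to $\chi$. This leaves the iterates unchanged, and $x^*$ now minimizes both functions. After subtracting constants,

$$f\ge0,\qquad\chi\ge0,\qquad f=\chi=0\ \text{ and }\ \nabla f=0\ \text{ on }S.$$

We write $\bar u$ for the projection of $u$ onto $S$, and $D(u,y)=f(u)-f(y)-\langle\nabla f(y),u-y\rangle$.

### A.1 Proof of Theorem 1

The first lemma is the standard energy estimate [4, 20], with its remainder terms retained.

**Lemma 1.** *For every $x^*\in S$ and $k\ge1$,*

$$t_k^2F(x_k)+\tfrac12\|z_k-x^*\|^2+\Delta_k\le t_{k-1}^2F(x_{k-1})+\tfrac12\|z_{k-1}-x^*\|^2,$$

*where $\Delta_k$ is a sum of four nonnegative terms:*

$$\Delta_k=t_k^2\big[\tfrac12\|G_k\|^2-D(x_k,y_k)\big]+\tfrac12t_k^2\|r_k-s_k\|^2+t_{k-1}^2D(x_{k-1},y_k)+t_kD(x^*,y_k).$$

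*Proof.* The function $\ell(u)=F(u)-D(u,y_k)$ is convex. Strong convexity of the two proximal subproblems gives, for all $u$,

$$\ell(x_k)+\tfrac12\|G_k\|^2+\tfrac12\|x_k-u\|^2\le\ell(u)+\tfrac12\|u-y_k\|^2, \tag{7}$$

$$t_k\ell(z_k)+\tfrac12\|z_k-z_{k-1}\|^2+\tfrac12\|z_k-x^*\|^2\le t_k\ell(x^*)+\tfrac12\|z_{k-1}-x^*\|^2.$$

In (7), take $u=(1-\alpha_k)x_{k-1}+\alpha_kz_k$. Then $u-y_k=\alpha_k(z_k-z_{k-1})$ and $x_k-u=r_k-s_k$. Convexity gives $t_k^2\ell(u)\le t_{k-1}^2\ell(x_{k-1})+t_k\ell(z_k)$. Multiply (7) by $t_k^2$ and add the second inequality. ∎

With $x^*=\bar x_0$, Lemma 1 shows that $z_k\in\mathcal B$. The map $I-\nabla f$ is nonexpansive, so the short step is nonexpansive and fixes $x^*$. By induction, $x_k,y_k\in\mathcal B$.

Define

$$E_k=t_k^2F(x_k)+\tfrac12d(z_k)^2,\qquad a_k=t_k\|G_k\|.$$

Taking $x^*=\bar z_{k-1}$ in Lemma 1 gives

$$E_k+\tfrac{1-L}2a_k^2\le E_{k-1}, \tag{8}$$

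$$\|z_k-z_{k-1}\|^2\le8E_{k-1},\qquad t_k^2\|r_k-s_k\|^2\le2E_{k-1},\qquad a_k^2\le18E_{k-1}. \tag{9}$$

The last bound follows from the first two, because $t_kG_k=z_{k-1}-z_k+t_k(s_k-r_k)$.

The next lemma is the contribution of the long step.

**Lemma 2.** *For every $x^*\in S$,*

$$\chi(z_k)\le\frac{\alpha_k}4\|z_{k-1}-t_k\nabla f(y_k)-x^*\|^2.$$

*Proof.* Let $u=z_{k-1}-t_k\nabla f(y_k)$. Since $u-z_k\in t_k\partial\chi(z_k)$ and $\chi(x^*)=0$,

$$t_k\chi(z_k)\le\langle u-z_k,z_k-x^*\rangle\le\tfrac14\|u-x^*\|^2.\qquad∎$$

*Proof of Theorem 1.* The vector $(I-\nabla f)(y_k)-(I-\nabla f)(x_k)$ belongs to $\partial F(x_k)$ and has norm at most $\|G_k\|$. Thus $\frac\mu2d(x_k)^2\le F(x_k)\le\|G_k\|d(x_k)$, and

$$t_kd(x_k)\le\frac{2a_k}\mu,\qquad t_kd(y_k)\le\frac{3a_k}\mu,\qquad t_k^2F(x_k)\le\frac{2a_k^2}\mu. \tag{10}$$

We have $z_k=t_{k+1}y_{k+1}-(t_{k+1}-1)x_k$. The same combination of $\bar y_{k+1}$ and $\bar x_k$ lies in the affine hull of $S$, where $f$ and $\nabla f$ vanish by (A). Smoothness and (10) therefore give

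$$f(z_k)\le\frac{(2a_k+3a_{k+1})^2}{2\mu^2}\le\frac{13}{2\mu^2}(a_k^2+a_{k+1}^2).$$

Lemma 2 with $x^*=\bar z_{k-1}$, together with $\|\nabla f(y_k)\|\le d(y_k)$, gives

$$\chi(z_k)\le\frac{\alpha_k}4\Big(d(z_{k-1})+\frac{3a_k}\mu\Big)^2\le\alpha_kE_{k-1}+\frac9{2\mu^2}a_k^2.$$

Now apply (QG) at $z_k$ and add the last inequality of (10):

$$E_k\le\frac{13}{\mu^3}(a_k^2+a_{k+1}^2)+\frac{\alpha_k}\mu E_{k-1}.$$

Put $K=26/((1-L)\mu^3)$. For $k\ge4/\mu$, inequality (8) yields

$$E_{k+1}\le E_k\le K(E_{k-1}-E_{k+1})+\tfrac12E_{k-1},\qquad\text{so}\qquad E_{k+1}\le\frac{K+1/2}{K+1}E_{k-1}.$$

Since $E_k$ is nonincreasing and $E_0=R^2/2$, we obtain $E_k\le C\varrho^kR^2$. By (9), the increments of $z_k$ decay geometrically. Its limit lies in $S$ because $d(z_k)\to0$. The remaining bounds follow from (9) and (10).

For the converse, (7) with $u=x_{k-1}$ gives

$$F(x_k)+\tfrac12\|x_k-x_{k-1}\|^2\le F(x_{k-1})+\tfrac12\|y_k-x_{k-1}\|^2.$$

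By (6) and $y_1=x_0$, the left side is at most $F(x_0)$ for every $k$. Hence $\|x_k-x_0\|\le k\sqrt{2F(x_0)}$. Fix $k$ with $C\varrho^k\le1/4$. Then $d(x_k)\le d(x_0)/2$, so $d(x_0)\le2k\sqrt{2F(x_0)}$ for all $x_0\in U$. ∎

### A.2 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* After normalization, $f(x)$ is the Bregman divergence of $\phi$ between $Ax$ and $Ax^*$. Therefore

$$S=\{x\in\operatorname{dom}\chi:\ Ax=Ax^*,\ \chi(x)\le0\},$$

and (A) holds. On each bounded set, $f(x)\ge m\|A(x-x^*)\|^2$ for some $m>0$.

Hoffman's bound [21] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining linear constraints. It gives

$$d(x)\le C\big(\|A(x-x^*)\|+\chi(x)\big)\qquad(x\in\operatorname{dom}\chi).$$

Since $\chi$ is bounded on bounded subsets of its domain, squaring proves quadratic growth on every bounded set. Theorem 1 now applies. ∎

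*Proof of Corollary 2.* By (4), the increments of $t_k^2(x_k-x_\infty)$ are

$$t_k(z_k-x_\infty)+t_k^2(r_k-s_k).$$

They decay geometrically, by (9) and the geometric decay of $E_k$. Thus $t_k^2(x_k-x_\infty)$ converges geometrically to some $v$. The expansion of $y_k$ follows from $(1-\alpha_k)\alpha_{k-1}^2=\alpha_k^2$. ∎

### A.3 Proof of Theorem 2

Let $H=\nabla^2f$ and $M=I-H$. Both are positive semidefinite. Write $\|u\|_H^2=\langle u,Hu\rangle$, and similarly for $M$. Then $f(u)=\frac12\|u-x^*\|_H^2$ for every $x^*\in S$. We use the energy

$$W_k:=E_k-f(z_k)=t_k^2F(x_k)+\tfrac12\|z_k-\bar z_k\|_M^2.$$

Take $x^*=\bar z_{k-1}$. Jensen's inequality with weights $1-\alpha_k$ and $\alpha_k$ gives

$$t_{k-1}^2D(x_{k-1},y_k)+t_kD(x^*,y_k)\ge\tfrac12t_k^2\|y_k-(1-\alpha_k)x_{k-1}-\alpha_kx^*\|_H^2=f(z_{k-1}).$$

A related identity is used in [22] to control negative curvature. Lemma 1 now implies

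$$E_k+\tfrac12t_k^2\|G_k\|_M^2\le W_{k-1}. \tag{11}$$

In particular, $W_k\le E_k\le W_{k-1}$.

Next, $MG_k=\nabla f(x_k)+s_k$, so $\langle MG_k,x_k-\bar x_k\rangle\ge2f(x_k)+\chi(x_k)$. The Cauchy–Schwarz inequality for $M$ and quadratic growth give

$$\big(2f(x_k)+\chi(x_k)\big)^2\le\|G_k\|_M^2\Big(\frac2\mu F(x_k)-2f(x_k)\Big). \tag{12}$$

**Part (a).** Inequality (12) implies $\frac12\|G_k\|_M^2\ge\frac\mu4F(x_k)$. With $\theta=(1+\mu/4)^{-1}$, inequality (11) becomes

$$t_k^2F(x_k)+\tfrac\theta2d(z_k)^2\le\theta W_{k-1}. \tag{13}$$

The vector in Lemma 2 equals $M(z_{k-1}-x^*)-(t_k-1)H(x_{k-1}-x^*)$. Diagonalizing $H$ and using convexity of the square shows that $\|Mu+Hw\|^2\le\|u\|_M^2+\|w\|_H^2$. Since $t_k-1\le t_{k-1}$, it follows that

$$\chi(z_k)\le\tfrac12\alpha_kW_{k-1}. \tag{14}$$

By (QG),

$$f(z_k)\ge\tfrac\theta4f(z_k)\ge\tfrac\theta4\big(\tfrac\mu2d(z_k)^2-\chi(z_k)\big).$$

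As $1-\theta\mu/4=\theta$, inequalities (13) and (14) yield

$$W_k\le t_k^2F(x_k)+\tfrac\theta2d(z_k)^2+\tfrac\theta4\chi(z_k)\le\theta\big(1+\tfrac{\alpha_k}8\big)W_{k-1}.$$

For $k+1\ge2/\mu$ we have $\alpha_k\le\mu$, so the factor is at most $(8+\mu)/(8+2\mu)\le e^{-\mu/10}$. At the earlier indices, of which there are fewer than $2/\mu$, we use $W_k\le W_{k-1}$. Hence

$$t_k^2F(x_k)\le W_k\le e^{1/5}e^{-\mu k/10}R^2/2.$$

The claim follows from $t_k\ge(k+1)/2$ and $2e^{1/5}<5/2$.

**Part (b).** By A.2, quadratic growth holds on bounded sets with some constant. The proof of (a) shows that $E_k$ decays geometrically. As in A.1 and A.2, the run converges linearly, and $x_k,y_k,z_k$ tend to a common point $x_\infty\in S$. Equation (3) then gives $r_k\to0$ and $s_k\to0$.

The subdifferential of a polyhedral function takes finitely many values, all of them closed sets. Those that do not contain zero have positive distance from it. Therefore $\chi(x_k)=\chi(z_k)=0$ for all large $k$.

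For large $k$ we may also use the local constant $\mu$ at $x_k$ and $z_k$. Inequality (12) improves to $\frac12\|G_k\|_M^2\ge\frac\mu{1-\mu}F(x_k)$, and $f(z_k)=F(z_k)\ge\frac\mu2d(z_k)^2$. With (11), these give

$$W_k\le t_k^2F(x_k)+\tfrac{1-\mu}2d(z_k)^2\le(1-\mu)W_{k-1}.$$

Both estimates follow, the second by summing the increments in (9). Sharpness was shown in Section 5.1. ∎

*Remark.* Apart from the explicit constants, these arguments use only one-step inequalities. Thus the conclusions of (b) hold for a run that follows the convex iteration from some index onward, starting from an arbitrary pair $(x_k,z_k)$ with $x_k\in\operatorname{dom}\chi$. Lemma 1 and nonexpansiveness still make such a run bounded.

### A.4 Proof of Theorem 3

For a stationary point $x^*$ of (2), put $c=X^T(Y-Xx^*)/n$ and define

$$\begin{aligned}\mathcal Z&=\{j:x_j^*=0,\ |c_j|=\lambda\},&\mathcal T&=\operatorname{supp}(x^*)\cup\mathcal Z,\\ \mathcal C&=\{j:\tau_0<|x_j^*|<\tau\},&\mathcal K&=\{j:x_j^*\text{ is a knot}\}.\end{aligned}$$

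On $\mathbb R^{\mathcal T}$, let $Q=X_{\mathcal T}^TX_{\mathcal T}/n-\rho P_{\mathcal C}$, where $P_{\mathcal C}$ is the coordinate projection.

**Lemma 3.** *For $Y$ outside a finite union of hyperplanes, every stationary point has the following properties.*

1. *If $Qe=0$, then $X_{\mathcal T}e=0$ and $e_{\mathcal C}=0$.*
2. *The restriction map $\ker Q\to\mathbb R^{\mathcal K\cup\mathcal Z}$ is onto.*
3. *If the penalty is MCP or $X$ is in general position, then $\mathcal Z=\emptyset$.*

*Proof.* Stationarity gives

$$Qx^*_{\mathcal T}=X_{\mathcal T}^TY/n-b,\qquad b_j\in\{0,\pm\lambda,\pm\rho\tau\}.$$

There are finitely many patterns $(\mathcal T,\mathcal C,\mathcal K,\mathcal Z,b,x^*_{\mathcal K\cup\mathcal Z})$. Call a pattern exceptional if some $w$ has $X_{\mathcal T}w\ne0$ and $Qw$ supported on $\mathcal K\cup\mathcal Z$. Fix one such $w$ for each exceptional pattern. If that pattern occurs, then

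$$\langle X_{\mathcal T}w,Y\rangle/n=\langle w,b\rangle+\langle Qw,x^*_{\mathcal T}\rangle.$$

The right side depends only on the pattern, so $Y$ lies in a fixed hyperplane. Exclude these hyperplanes.

Now $Qe=0$ forces $X_{\mathcal T}e=0$, and then $e_{\mathcal C}=0$. This proves property 1.

Let $u$ be supported on $\mathcal K\cup\mathcal Z$ and orthogonal to $\ker Q$. Then $u=Qw$ for some $w$, and necessarily $X_{\mathcal T}w=0$. Thus $u=-\rho P_{\mathcal C}w$ is also supported on $\mathcal C$, so $u=0$. This proves property 2.

Finally, suppose that $j\in\mathcal Z$. Choose $e\in\ker Q$ with $e_j=1$ and all other entries in $\mathcal K\cup\mathcal Z$ equal to zero. By property 1, $\langle c_{\mathcal T},e\rangle=0$. For MCP, $c$ vanishes on $\mathcal T\setminus(\mathcal C\cup\mathcal Z)$, so this inner product is $\pm\lambda$, a contradiction. For either penalty, $c_i/\lambda\in\{0,\pm1\}$ on $\mathcal T\setminus\mathcal C$, and $c\neq0$. General position makes the corresponding columns independent, which forces $e=0$, again a contradiction. ∎

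We return to the scaling $\omega=1$. It multiplies $Q$, $c$, $\rho$ and the weight $\lambda$ in $\chi$ by $\omega$, and leaves the index sets and the lemma's conclusions unchanged.

Suppose that $x_k\to x^*$. By (6), $\alpha_kz_k\to0$ and $y_k\to x^*$. By (3), both $r_k$ and $s_k$ tend to $-\nabla\Psi(x^*)$, so $x^*$ is stationary. For $j\notin\mathcal T$, their $j$th entries eventually have modulus less than $\lambda$. Hence $x_k,y_k,z_k\in\mathbb R^{\mathcal T}$ for all large $k$.

**Part (a).** Let $x^*$ be a local minimizer. If $j\in\mathcal K$, choose $e\in\ker Q$ with $e_j=\pm1$ pointing into the curved zone and all other entries in $\mathcal K\cup\mathcal Z$ zero. Then $F(x^*+\epsilon e)=F(x^*)-\rho\epsilon^2/2$ for small $\epsilon>0$, which is impossible. Therefore $\mathcal K=\emptyset$.

For SCAD, the concave correction vanishes near zero in each coordinate. For MCP, $\mathcal Z$ is empty. In both cases, the restriction of $\Psi$ to $\mathbb R^{\mathcal T}$ agrees near $x^*$ with a quadratic $\tilde\Psi$ whose Hessian is $Q$.

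Given $u\in\mathbb R^{\mathcal T}$, choose $e\in\ker Q$ with $(u+e)_{\mathcal Z}=0$. For small $\epsilon$,

$$0\le F\big(x^*+\epsilon(u+e)\big)-F(x^*)=\tfrac12\epsilon^2\langle u,Qu\rangle.$$

Thus $\tilde F=\tilde\Psi+\chi$ is convex on $\mathbb R^{\mathcal T}$ and is minimized at $x^*$. If $x_k\to x^*$, the run eventually follows Algorithm 1 for $\tilde F$. Theorem 2(b) and the remark after its proof give linear convergence.

Now let $x_0$ be close to a local minimizer $x^*$. Then $x_1=z_1$ is close to $x^*$ and lies in $\mathbb R^{\mathcal T}$. While the iterates stay near $x^*$, we have $|\nabla_j\Psi(y_k)|<\lambda$ for $j\notin\mathcal T$, so each further step is a step for $\tilde F$. Lemma 1 and nonexpansiveness keep these iterates within distance

$$\big(2(F(x_1)-F(x^*))+\|x_1-x^*\|^2\big)^{1/2}$$

of $x^*$. By induction, the run follows the convex iteration forever. It converges to a nearby point with value $F(x^*)$, which is again a local minimizer.

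**Part (b).** Here $\mathcal Z=\emptyset$, so $\mathcal T=\operatorname{supp}(x^*)$.

*Step 1: reduction to a smooth recursion.* Let $z^*=\lim z_k$. If $x_j^*>0$, then eventually $s_{k,j}=\lambda\ge r_{k,j}$. Summing (4) and dividing by $t_k^2$ gives $x_j^*\le z_j^*$. Hence $z_j^*>0$, so eventually $r_{k,j}=s_{k,j}$, and the same summation gives $z_j^*=x_j^*$. Negative coordinates are symmetric. Thus $z^*=x^*$, and $r_k=s_k$ on $\mathcal T$ for large $k$.

Work in $\mathbb R^{\mathcal T}$ and translate $x^*$ to the origin. Reflect coordinates so that the curved zone lies on the negative side for each $j\in\mathcal K$, and conjugate $Q$ accordingly. Near the origin,

$$F(u)-F(0)=\tfrac12\langle u,Qu\rangle-\tfrac\rho2\sum_{j\in\mathcal K}(-u_j)_+^2. \tag{15}$$

Set $m_{k,j}=\rho(-y_{k,j})_+$ for $j\in\mathcal K$, and $m_{k,j}=0$ otherwise. With $\beta_k=(t_k-1)/t_{k+1}$, the iteration becomes

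$$G_k=Qy_k+m_k,\quad x_k=y_k-G_k,\quad y_{k+1}=x_k+\beta_k(x_k-x_{k-1}),\quad z_k=z_{k-1}-t_kG_k. \tag{16}$$

Let $\Pi$ be the orthogonal projection onto $\ker Q$, and put

$$\eta_k=(I-\Pi)y_k,\qquad\xi_k=\Pi x_k,\qquad\epsilon_k=\|\eta_k\|+\|m_k\|.$$

Then $\epsilon_k\to0$ and $\|\xi_k-y_k\|\le\epsilon_k$. Moreover,

$$\xi_{k+1}-(1+\beta_k)\xi_k+\beta_k\xi_{k-1}=-\Pi m_{k+1}. \tag{17}$$

For $j\in\mathcal K$, the definition of $m_k$ gives

$$\xi_{k,j}\ge-(1+1/\rho)\epsilon_k,\qquad\text{and}\qquad\xi_{k,j}\le\epsilon_k\ \text{ if }m_{k,j}>0. \tag{18}$$

*Step 2: a rescaled limit.* We claim that for some integer $N$ and all large $k$,

$$\epsilon_k\le\tfrac12\max_{|i|\le N}\epsilon_{k+i}. \tag{19}$$

Suppose otherwise, and for each $N$ choose $k_N\ge2N$ at which (19) fails. Then $\epsilon_{k_N}>0$. Along a diagonal subsequence,

$$\eta_{k_N+i}/\epsilon_{k_N}\to\hat\eta_i,\qquad m_{k_N+i}/\epsilon_{k_N}\to\hat m_i\ge0\qquad(i\in\mathbb Z).$$

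The quantity $\|\hat\eta_i\|+\|\hat m_i\|$ is at most $2$ for every $i$, and equals $1$ at $i=0$. We show that both limit sequences vanish, which is a contradiction.

*Step 3: $\hat m$ vanishes.* Let $J\subseteq\mathcal K$ be the set of coordinates in which some $\hat m_i$ is positive, and suppose that $J\ne\emptyset$.

Fix $j\in J$. By (18), the numbers $\xi_{k_N+i,j}/\epsilon_{k_N}$ are at least $-2(1+1/\rho)$ for $|i|\le N$. At one fixed index $i$, they are also bounded above as $N\to\infty$. By (17) and the lower bounds, an upper bound at $i$ gives upper bounds at $i\pm1$. They are therefore bounded at each fixed $i$.

Passing to a further subsequence, we obtain vectors $\hat\xi_i\in\mathbb R^J$ whose entries are uniformly bounded below, and which satisfy

$$\hat\xi_{i+1}-2\hat\xi_i+\hat\xi_{i-1}=-\Pi_{JJ}\hat m_{i+1}.$$

Here $\hat m_i$ is viewed as a vector in $\mathbb R^J$. The matrix $\Pi_{JJ}$ is positive definite by property 2 of Lemma 3. Summing with triangular weights gives

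$$\hat\xi_l+\hat\xi_{-l}-2\hat\xi_0=-\Pi_{JJ}V_l,\qquad V_l:=\sum_{|i|<l}(l-|i|)\hat m_{i+1}\ge0.$$

The entries on the left are bounded below independently of $l$. Taking the inner product with $V_l$ yields $\langle V_l,\Pi_{JJ}V_l\rangle\le C\|V_l\|$, so $V_l$ is bounded. But a single nonzero $\hat m_i$ forces $\|V_l\|\to\infty$. Hence $J=\emptyset$ and $\hat m\equiv0$.

*Step 4: $\hat\eta$ vanishes.* Apply $I-\Pi$ to (16) and pass to the limit:

$$\hat\eta_{i+1}=(I-Q)(2\hat\eta_i-\hat\eta_{i-1}),\qquad\hat\eta_i\in\operatorname{range}Q.$$

Each nonzero eigenvalue $\sigma$ of $Q$ satisfies $\sigma\le L<1$ and gives the characteristic equation $\zeta^2=(1-\sigma)(2\zeta-1)$. If $\sigma>0$, both roots have modulus $\sqrt{1-\sigma}<1$. If $\sigma<0$, a root of modulus one would give $1=(1-\sigma)|2\zeta-1|>1$.

No root lies on the unit circle, so the only solution bounded on $\mathbb Z$ is zero. This contradiction proves (19).

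*Step 5: conclusion.* By (19), for all large $k$,

$$\sup_{i\ge k+N}\epsilon_i\le\tfrac12\sup_{i\ge k}\epsilon_i.$$

Thus $\epsilon_k$ decays geometrically. By (16), so do $G_k$ and the increments of $z_k$. Finally, (15) is positively homogeneous of degree two, so

$$|F(x_k)-F(0)|=\tfrac12|\langle x_k,\nabla F(x_k)\rangle|\le\tfrac{1+L}2\|x_k\|\,\|G_k\|,$$

where the gradient is taken in $\mathbb R^{\mathcal T}$. The run converges linearly. ∎

## References

[1] J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96, 2001.

[2] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38, 2010.

[3] K. Yang, M. Asgharian and S. Bhatnagar. Accelerated gradient methods for sparse statistical learning with nonconvex penalties. arXiv:2009.10629.

[4] S. Ghadimi and G. Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. *Math. Program.* 156, 2016.

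[5] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.

[6] Z.-Q. Luo and P. Tseng. On the linear convergence of descent methods for convex essentially smooth minimization. *SIAM J. Control Optim.* 30, 1992.

[7] D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. *Math. Oper. Res.* 43, 2018.

[8] I. Necoara, Yu. Nesterov and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.* 175, 2019.

[9] O. Fercoq and Z. Qu. Adaptive restart of accelerated gradient methods under local quadratic growth condition. *IMA J. Numer. Anal.* 39, 2019.

[10] B. Wen, X. Chen and T. K. Pong. Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. *SIAM J. Optim.* 27, 2017.

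[11] B. Li, B. Shi and Y.-X. Yuan. Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. *SIAM J. Optim.* 34, 2024.

[12] C. Bao, L. Chen and J. Li. The global R-linear convergence of Nesterov's accelerated gradient method with unknown strongly convex parameter. arXiv:2308.14080.

[13] S. Tao, D. Boley and S. Zhang. Local linear convergence of ISTA and FISTA on the LASSO problem. *SIAM J. Optim.* 26, 2016.

[14] J. Liang, J. Fadili and G. Peyré. Activity identification and local linear convergence of forward–backward-type methods. *SIAM J. Optim.* 27, 2017.

[15] P. R. Johnstone and P. Moulin. Local and global convergence of a general inertial proximal splitting scheme for minimizing composite functions. *Comput. Optim. Appl.* 67, 2017.

[16] J.-F. Aujol, C. Dossal, H. Labarrière and A. Rondepierre. Strong convergence of FISTA iterates under Hölderian and quadratic growth conditions. arXiv preprint, 2024.

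[17] U. Jang and E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513.

[18] R. I. Boţ, J. Fadili and D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715.

[19] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* 16, 2006.

[20] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[21] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[22] J. Liang, R. D. C. Monteiro and C.-K. Sim. A FISTA-type accelerated gradient algorithm for solving smooth nonconvex composite optimization problems. arXiv:1905.07010.
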